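\documentclass[12pt]{article}
\usepackage{amsthm, amssymb, amsmath, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{example}{section}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Pb{\mathbb P}
\def\E{\mathbb E}
\def\LL{{\mathcal L}}
\def\FF{{\mathcal F}}
\def\Sc{{\mathcal S}}
\def\eps{\varepsilon}

\begin{document}
\title{Hierarchical Cucker-Smale Flocks with Random Interactions:\\ How Much Conditioning Is Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $k$ birds under hierarchical leadership, in discrete time, with random weights in $[0,1]$. Dalmao and Mordecki proved flocking when the conditional mean of each weight, given the past of the whole flock, is at least $p(1+\text{distance})^{-\alpha}$, with $\alpha<1$, or with $\alpha=1$ and small initial velocities. We suppose that this bound is known only given the past of a bird and of any $r-1$ or fewer of its superiors. For $\alpha<1$ flocking persists. For $\alpha=1$, time step $h\le 1/r$ and largest initial speed $v_0$ relative to the leader, almost sure flocking is guaranteed in all hierarchies with at most $1/h$ superiors per bird if and only if $\lfloor (k-2)/r\rfloor\,hv_0<p$. When this inequality fails, we construct flocks that split with probability arbitrarily close to one. For a given hierarchy the integer factor can be replaced by a Strahler number. This is again exact for $r=1$, for layered hierarchies with at least $r$ superiors per bird below the top layer, and for trees shaped like river networks. Finally, an example with two birds and $h=1$ shows that conditioning on the present positions alone is insufficient for every $\alpha>0$.
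\end{abstract}

\section{Introduction}

Let $k\ge 2$ birds move in $\R^3$, and let $x_i[t]$ and $v_i[t]$ be the position and velocity of bird $i$ after $t$ time steps of length $h>0$. In the model of Cucker and Smale \cite{CS}, bird $i$ steers towards the velocities of the birds in a set $\LL(i)$:
\begin{equation}\label{eq:model}
\begin{cases}
x_i[t+1]=x_i[t]+hv_i[t],\\
v_i[t+1]=v_i[t]+h\sum_{j\in\LL(i)}a_{ij}[t+1]\,(v_j[t]-v_i[t]).
\end{cases}
\end{equation}
In \cite{CS} this set is the whole flock, and the weights $a_{ij}$ decay as a power of the distance. Shen \cite{Shen} introduced \emph{hierarchical leadership}, in which $\LL(i)$ contains only birds with smaller labels, so that bird $1$ leads. The range of powers for which such flocks align in discrete time was enlarged by Cucker and Dong \cite{CD}.

Dalmao and Mordecki \cite{DM} allow the weights of a hierarchical flock to be random and dependent. Their hypothesis is
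\begin{equation}\label{eq:DM}
\E(a_{ij}[t+1]\mid\FF_t)\ge \psi_{ij}[t]:=\frac{p}{(1+\|x_i[t]-x_j[t]\|)^{\alpha}},\qquad j\in\LL(i),
\end{equation}
where $p\in(0,1]$, $\alpha\ge0$, and $\FF_t$ is generated by the trajectories of all the birds up to time $t$. For $\alpha<1$ they obtain flocking from any initial state. At the critical exponent $\alpha=1$ they restrict the initial velocities, for instance by
\begin{equation}\label{eq:DMsmall}
2(k-1)v_0<p,
\end{equation}
where $v_0$ is the largest initial speed relative to the leader. The factor $k-1$ comes from an induction over the birds, in which the bound on the expected speed loses one power of $t$ at each stage.

Condition \eqref{eq:DM} asks for much information. To verify it for one link, one must know how that link responds to the joint history of all $k$ birds, whereas measurements on animal groups typically give mean responses to one or two neighbours (see \cite{Katz}). Our purpose is to find how far the conditioning can be reduced. We keep the lower bound, but condition on at most $r$ birds at a time: bird $i$ and some of its superiors.

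For $\alpha<1$ flocking survives this reduction. For $\alpha=1$ the amount of conditioning decides the outcome. Under the full condition \eqref{eq:DM} no restriction on the velocities is needed. With $r$ birds at a time, a power of $t$ can really be lost for every $r$ birds of the flock, and for $h\le 1/r$ the exact condition for flocking in the worst hierarchy is
\[
\Big\lfloor\frac{k-2}{r}\Big\rfloor\, hv_0<p .
\]
For $r=1$, the expected speeds are guaranteed to be summable exactly when $(k-1)hv_0<p$, which is \eqref{eq:DMsmall} with $h$ in place of $2$. For an individual hierarchy the number of lost powers is at most a Strahler number of its graph, and it equals this number in the families of Section \ref{sec:examples}.

The lower bound rests on the following mechanism. A bird whose superiors disagree can give all of them weights of order one and still keep its course. To an observer who does not see the stray superior, it looks exactly like a bird that listens to nobody. At distance of order $t$ the required mean weight is only of order $1/t$. So an event of the first kind can compensate for an event of the second kind that is about $t$ times more likely. In the second event our bird is itself a stray superior, and the argument can be repeated further down the hierarchy.

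The closest earlier work is \cite{DM}. Independent link failures are treated in \cite{DM2} for hierarchies, and in \cite{CDMS} for the symmetric model, where small initial velocities are again assumed at $\alpha=1$. Randomly switching graphs are studied in \cite{DHJK}. For deterministic hierarchies in continuous time, Cotil \cite{Cotil} proves flocking at the critical exponent below a velocity bound inversely proportional to the height of the hierarchy. These are sufficient conditions. We know of no earlier study of \eqref{eq:DM} with fewer birds in the conditioning. In spirit, our examples are related to those that separate $r$-wise independence from independence, such as the random walks of \cite{BKR}.

Section 2 fixes the notation and Section 3 states the results. Section 4 applies them to several families of hierarchies. The proofs occupy Section 5, and Section 6 concludes.

\section{Preliminaries}

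\subsection{Hierarchies and coordinates}

\begin{definition}[after \cite{Shen}]
A \emph{hierarchy} on $\{1,\dots,k\}$ is given by $\LL(1)=\emptyset$ and by nonempty sets $\LL(i)\subset\{1,\dots,i-1\}$, $i\ge2$. The elements of $\LL(i)$ are the \emph{superiors} of $i$. Bird $1$ is the \emph{leader} and the other birds are \emph{followers}. We write $\ell\preceq i$ if $\ell=i$ or if $\ell$ can be reached from $i$ by passing repeatedly to a superior.
\end{definition}

The hierarchy and the initial data are deterministic. Throughout the paper we assume
\begin{equation}\label{eq:conditions}
0\le a_{ij}[t]\le 1,\qquad h\,|\LL(i)|\le 1\quad\text{for all } i .
\end{equation}
The second condition holds in particular when $h\le 1/(k-1)$, the case considered in \cite{DM}. The leader has constant velocity, and \eqref{eq:model} is unchanged in the frame that moves with it. So we take $x_1[t]=v_1[t]=0$. We put $\|v\|_\infty=\max_i\|v_i\|$ and
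\[
x_0=\|x[0]\|_\infty,\qquad v_0=\|v[0]\|_\infty,\qquad \kappa=\frac{p}{hv_0},
\]
leaving aside the trivial case $v_0=0$.

\begin{definition}
There is \emph{flocking} if $v[t]\to0$ and $x[t]$ converges as $t\to\infty$.
\end{definition}

Flocking follows from $\sum_t\|v[t]\|_\infty<\infty$. It therefore holds almost surely if
\begin{equation}\label{eq:mean}
\sum_{t=0}^\infty\E\|v[t]\|_\infty<\infty ,
\end{equation}
which is the criterion used in \cite{DM}.

\subsection{Strahler numbers and relays}

Fix an integer $r\ge1$. Our upper bounds depend on the following index.

\begin{definition}
Put $s_r(1)=-\infty$. For $i\ge2$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the numbers $s_r(j)$, $j\in\LL(i)$, with $\sigma_m=-\infty$ for $m>|\LL(i)|$, and put
\[
s_r(i)=\max\{0,\ \sigma_1,\ \sigma_r+1\}.
\]
The \emph{Strahler number of order $r$} of the hierarchy is $s_r=\max_i s_r(i)$.
\end{definition}

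For $r=2$ this is the rule used to order the streams of a river basin \cite{Strahler}. For general $r$ it is known on trees as the $r$-ary register function \cite{BDR}. Our lower bounds depend on the following structure.

\begin{definition}\label{def:relay}
An \emph{$r$-relay of height $s$} consists of disjoint nonempty sets of followers $B_0,\dots,B_s$ with the following property. For every $1\le n\le s$, $i\in B_n$ and $J\subset\LL(i)$ with $|J|\le r-1$, there is $\ell\in B_{n-1}$ such that $\ell\preceq i$, and $\ell\not\preceq j$ for all $j\in J$.
\end{definition}

\subsection{Basic results}

Let $M_i[t]=\max_{\ell\preceq i}\|v_\ell[t]\|$. A maximum of speeds over the empty set is $0$.

\begin{lemma}\label{lem:basic}
Under \eqref{eq:model} and \eqref{eq:conditions} the following hold.
\begin{enumerate}
\item[\rm(a)] $M_i[t]$ is non-increasing in $t$, and at most $v_0$.
\item[\rm(b)] $\|x_i[t]\|\le x_0+hv_0\tau+h(t-\tau)M_i[\tau]$ for $0\le\tau\le t$.
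\item[\rm(c)] Let $j\in\LL(i)$, $J\subset\LL(i)$ and $N\ge\max_{\ell\in J}\|v_\ell[t]\|$. Then
\[
(\|v_i[t+1]\|-N)^+\le(1-ha_{ij}[t+1])(\|v_i[t]\|-N)^++\max_{\ell\in\LL(i)\setminus J}\|v_\ell[t]\| .
\]
In particular,
\begin{equation}\label{eq:step}
\|v_i[t+1]\|\le(1-ha_{ij}[t+1])\|v_i[t]\|+\max_{\ell\in\LL(i)}\|v_\ell[t]\| .
\end{equation}
\item[\rm(d)] $s_r\le\lfloor(k-2)/r\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
The new velocity of a bird is a convex combination of its old velocity and those of its superiors. This gives (a), and (b) follows.

For (c), let $A=h\sum_{\ell\in\LL(i)} a_{i\ell}[t+1]$, so that $ha_{ij}[t+1]\le A\le1$, and let $b$ be the maximum over $\LL(i)\setminus J$. Every superior has speed at most $N+b$. Hence $\|v_i[t+1]\|-N\le(1-A)(\|v_i[t]\|-N)+Ab$, which implies the claim. Inequality \eqref{eq:step} is the case $J=\emptyset$, $N=0$.

For (d), let $1\le n\le s_r$. The first bird with $s_r(i)\ge n$ has $\sigma_1=\sigma_r=n-1$. So each of the values $0,\dots,s_r-1$ is taken by at least $r$ birds. Counting also the leader and one bird of index $s_r$, we get $k\ge rs_r+2$.
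\end{proof}

\section{Main Results}

For a set $S$ of birds, let $\FF^S_t$ be generated by $x_\ell[u]$ and $v_\ell[u]$ for $\ell\in S$, $u\le t$. The version of \eqref{eq:DM} available to someone who watches only $S$ is
\begin{equation}\label{eq:local}
\E\big(a_{ij}[t+1]-\psi_{ij}[t]\ \big|\ \FF^S_t\big)\ge0\qquad\text{for all } j\in\LL(i),\ t\ge0 .
\end{equation}

\begin{definition}
The weights satisfy condition $(H_r)$ if \eqref{eq:local} holds for every follower $i$ and every set $S$ formed by $i$ and at most $r-1$ of its superiors.
\end{definition}

These conditions become stronger as $r$ grows, and \eqref{eq:DM} implies all of them. When $i,j\in S$, the inequality in \eqref{eq:local} is just \eqref{eq:DM} with $\FF^S_t$ in place of $\FF_t$.

\begin{theorem}\label{thm:upper}
Let a hierarchical flock satisfy \eqref{eq:model}, \eqref{eq:conditions} and $(H_r)$.\\
1) If $\alpha<1$, then $\E\|v[t]\|_\infty\le C\exp(-ct^{1-\alpha})$ for some $C,c>0$, and flocking holds almost surely.\\
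2) If $\alpha=1$ and $\kappa>s_r$, then $\E\|v[t]\|_\infty=O(t^{-\beta})$ for every $\beta<\kappa-s_r$, and flocking holds almost surely.
\end{theorem}

The next theorem is our main construction.

\begin{theorem}\label{thm:lower}
Let $\alpha=1$, and fix a hierarchy that has an $r$-relay of height $s$. Let $h$ satisfy \eqref{eq:conditions}, and let $p\in(0,1]$, $v_0>0$ and $\delta>0$. There are initial data with $\|v[0]\|_\infty=v_0$, and random weights in $[0,1]$ satisfying $(H_r)$, such that:\\
1) $\E\|v[t]\|_\infty\ge c\,(1+t)^{-(\kappa-s)^+}$ for some $c>0$ and all $t$;\\
2) if $\kappa\le s$, then with probability at least $1-\delta$ some bird keeps forever a constant nonzero velocity relative to the leader.

For the complete $r$-ary tree of height $s$ (Example \ref{ex:river}), $r\ge2$, the weights can be chosen so that \eqref{eq:local} holds for every set $S\ni i$ of at most $r$ birds, superiors of $i$ or not.
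\end{theorem}

Given the hierarchy, $h$, $p$ and $v_0$, we say that a condition \emph{guarantees} a property if the property holds for all initial data with $\|v[0]\|_\infty=v_0$ and all weights in $[0,1]$ that satisfy the condition.

\begin{corollary}\label{cor:exact}
Let $\alpha=1$, assume \eqref{eq:conditions}, and suppose that the hierarchy has an $r$-relay of height $s_r$, as in Examples \ref{ex:one}--\ref{ex:river}. Then $(H_r)$ guarantees almost sure flocking if and only if $s_r\,hv_0<p$. It guarantees \eqref{eq:mean} if and only if $(s_r+1)hv_0<p$.
\end{corollary}

\begin{corollary}\label{cor:worst}
Let $\alpha=1$ and $h\le1/r$. Then $(H_r)$ guarantees almost sure flocking in every hierarchy of $k$ birds allowed by \eqref{eq:conditions} if and only if
\[
\lfloor(k-2)/r\rfloor\,hv_0<p .
\]
It guarantees \eqref{eq:mean} in all of them if and only if $(\lfloor(k-2)/r\rfloor+1)\,hv_0<p$.
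\end{corollary}

\begin{corollary}\label{cor:DM}
Let $\alpha=1$ and assume \eqref{eq:conditions}. In any hierarchy, the full condition \eqref{eq:DM} guarantees almost sure flocking for every $v_0$. It guarantees \eqref{eq:mean} if and only if $hv_0<p$.
\end{corollary}

Since the lower bound in \eqref{eq:DM} involves only the present positions, one may also try to condition on these alone. Then no positive exponent is sufficient.

\begin{theorem}\label{thm:positions}
Let $k=2$, $h=1$, $\alpha>0$, $p\in(0,1]$ and $\delta>0$. There are initial data and random weights in $[0,1]$ such that $\E(a_{21}[t+1]\mid x[t])\ge\psi_{21}[t]$ for all $t$, while $\Pb(\|v_2[t]\|\ge1\text{ for all }t)\ge1-\delta$.
\end{theorem}

\section{Examples}\label{sec:examples}

\begin{example}[One bird at a time]\label{ex:one}
Let $r=1$ and take any hierarchy. Let $i_0,\dots,i_s$ be a longest sequence of followers with $i_{n-1}\in\LL(i_n)$ for all $n$. Then $s_1=s$, and the sets $B_n=\{i_n\}$ form a $1$-relay. So Corollary \ref{cor:exact} gives the threshold under $(H_1)$ for every hierarchy.
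\end{example}

\begin{example}[Layers]\label{ex:layers}
Divide the followers into nonempty layers $B_0,\dots,B_s$. The birds of the top layer $B_0$ follow only the leader. For $n\ge1$, each bird of $B_n$ has at least $r$ superiors, all in $B_{n-1}$. Then $s_r(i)=n$ on $B_n$. The layers form an $r$-relay, since any $\ell\in\LL(i)\setminus J$ will do in Definition \ref{def:relay}.

Let $s=\lfloor(k-2)/r\rfloor$, put $r$ birds in each of $B_0,\dots,B_{s-1}$, and put the remaining followers in $B_s$. This attains the bound of Lemma \ref{lem:basic}(d), with at most $r$ superiors per bird.
\end{example}

\begin{example}[River networks]\label{ex:river}
Suppose that each follower is a superior of at most one bird, as each stream flows into at most one other. Let $B_n$ be the set of birds of index $s_r(i)=n$ all of whose superiors have smaller index. By passing to superiors of equal index, we find for every follower $m$ of index $n$ a bird $\ell\in B_n$ with $\ell\preceq m$.

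A bird $i\in B_n$, $n\ge1$, has at least $r$ superiors of index $n-1$. Given $J\subset\LL(i)$ with $|J|\le r-1$, choose such a superior $m\notin J$, and then $\ell\in B_{n-1}$ with $\ell\preceq m$. The birds $j$ with $\ell\preceq j$ form a single path, on which $m$ is the only superior of $i$. Hence $B_0,\dots,B_{s_r}$ is an $r$-relay.

The \emph{complete $r$-ary tree of height $s$} is the hierarchy of Example \ref{ex:layers} in which $B_s$ is a single bird, each bird of $B_1,\dots,B_s$ has exactly $r$ superiors, and each follower outside $B_s$ is a superior of exactly one bird. Fix $r\ge2$ and $h\le1/r$, and let $s$ grow. By Theorem \ref{thm:lower}, flocking at $\alpha=1$ can fail for arbitrarily small $v_0$, although \eqref{eq:local} holds for all sets $S\ni i$ of at most $r$ birds.
\end{example}

\begin{example}[Four birds]
Let $\LL(2)=\LL(3)=\{1\}$, $\LL(4)=\{2,3\}$, $h\le1/2$ and $\alpha=1$. Here $s_2=1$. So the pairwise condition $(H_2)$ guarantees almost sure flocking exactly when $hv_0<p$, whereas \eqref{eq:DM} always guarantees it.

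Now replace the lower bound at distance $\rho$ by $1/((1+\rho)\log(3+\rho))$, which is still not integrable. In the proof of Theorem \ref{thm:lower} all distances exceed a constant that may be taken as large as we wish. At such distances the new bound is smaller than $p/(1+\rho)$ with $p=\min(1,hv_0)$. Thus the pairwise condition allows the flock to split for \emph{every} $v_0>0$. In the deterministic all-to-all model in continuous time, by contrast, a non-increasing and non-integrable weight always gives flocking \cite{HL}.
\end{example}

\section{Proofs}

We first prove the upper bounds. Condition \eqref{eq:local} is used in the form
\begin{equation}\label{eq:test}
\E(a_{ij}[t+1]f)\ge\E(\psi_{ij}[t]f)\qquad\text{for bounded $\FF^S_t$-measurable } f\ge0 .
\end{equation}
The next lemma says that an observed superior costs nothing in the rate of decay, and that an unobserved one costs at most one power of $t$.

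\begin{lemma}\label{lem:decay}
Let $\alpha=1$, $j\in\LL(i)$, $J\subset\LL(i)$, and assume \eqref{eq:local} for $S=\{i\}\cup J$. Put $b[t]=\max_{\ell\in\LL(i)\setminus J}\|v_\ell[t]\|$. Let $\beta,\lambda>0$ and $q\ge1$ satisfy
\begin{enumerate}
\item[\rm(i)] $\E M_\ell[t]=O(t^{-\beta})$ for $\ell\in J$, and $\E b[t]=O(t^{-\beta-1})$;
\item[\rm(ii)] $\Pb(1+\|x_i[t]-x_j[t]\|>\lambda t)=O(t^{-\beta})$;
\item[\rm(iii)] $\gamma:=\big(1-(1-h)^q\big)\,p/\lambda>\beta$.
\end{enumerate}
Then $\E\|v_i[t]\|^q=O(t^{-\beta})$.
\end{lemma}

\begin{proof}
Fix an integer $\tau\ge\gamma$. The constants $C$ below do not depend on $t$ or $\tau$. For $t\ge\tau$ define
\[
N[t]=\max_{\ell\in J,\ \tau\le u\le t}\|v_\ell[u]\|,\qquad f[t]=(\|v_i[t]\|-N[t])^+,\qquad g[t]=\E f[t]^q .
\]
Then $f[t]$ is $\FF^S_t$-measurable. Write $a=a_{ij}[t+1]$. Since $N[t+1]\ge N[t]$, Lemma \ref{lem:basic}(c) gives $f[t+1]\le(1-ha)f[t]+b[t]$. Both $f$ and $b$ are at most $v_0$, and $a\mapsto(1-ha)^q$ is convex on $[0,1]$. Hence
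\[
f[t+1]^q\le\Big(1-\big(1-(1-h)^q\big)a\Big)f[t]^q+Cb[t].
\]
By \eqref{eq:test} and (ii),
\[
\E(af[t]^q)\ge\E(\psi_{ij}[t]f[t]^q)\ge\frac{p}{\lambda t}\big(g[t]-Ct^{-\beta}\big).
\]
With (i) this gives $g[t+1]\le(1-\gamma/t)g[t]+Ct^{-\beta-1}$. Iterating,
\[
g[t]\le(\tau/t)^\gamma g[\tau]+C\tau^{-\beta}.
\]

Let $G[t]=\E\|v_i[t]\|^q$. We have $g[\tau]\le G[\tau]$ and $G[t]\le2^q(g[t]+\E N[t]^q)$. Moreover $N[t]\le\max_{\ell\in J}M_\ell[\tau]\le v_0$, so $\E N[t]^q\le C\tau^{-\beta}$ by (i). Therefore
\[
t^\beta G[t]\le2^q(\tau/t)^{\gamma-\beta}\,\tau^\beta G[\tau]+C(t/\tau)^\beta .
\]
By (iii) there is $\Lambda\ge2$ with $2^q\Lambda^{\beta-\gamma}\le1/2$. For large $t$, the choice $\tau=\lfloor t/\Lambda\rfloor$ gives $t^\beta G[t]\le\frac12\tau^\beta G[\tau]+C$. By induction on $t$, the sequence $t^\beta G[t]$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}: Case $\alpha<1$]
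We use an induction on expected speeds, as in \cite{DM}. By Lemma \ref{lem:basic}(b), $h\psi_{ij}[t]\ge c(1+t)^{-\alpha}$ for a deterministic $c\in(0,1]$. Take expectations in \eqref{eq:step}, and use \eqref{eq:test} with $S=\{i\}$ and $f=\|v_i[t]\|$:
\[
\E\|v_i[t+1]\|\le\big(1-c(1+t)^{-\alpha}\big)\E\|v_i[t]\|+\sum_{\ell\in\LL(i)}\E\|v_\ell[t]\| .
\]
Iterating from time $\lfloor t/2\rfloor$, we get
\[
\E\|v_i[t]\|\le v_0\exp(-ct^{1-\alpha}/2)+\sum_{\ell\in\LL(i)}\ \sum_{u\ge\lfloor t/2\rfloor}\E\|v_\ell[u]\| .
\]
So a bound of the stated form passes from the superiors of $i$ to $i$, with other constants. It is trivial for the leader, hence it holds for all birds, and it implies \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}: Case $\alpha=1$]
Fix any $\kappa'\in(s_r,\kappa)$. It suffices to show, by induction on the follower $i$, that
\begin{equation}\label{eq:claim}
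\E M_i[t]=O\big(t^{s_r(i)-\kappa'}\big),\qquad\sum_t\|v_i[t]\|<\infty\quad\text{almost surely.}
\end{equation}
Put $\beta=\kappa'-s_r(i)\in(0,\kappa)$. Let $J$ consist of the $\min(r-1,|\LL(i)|)$ superiors of largest index, and fix $j\in\LL(i)$. All superiors have index at most $s_r(i)$, and those outside $J$ have index at most $s_r(i)-1$. Also $M_1=0$. So the induction hypothesis gives $\E M_\ell[t]=O(t^{-\beta})$ for all $\ell\in\LL(i)$, and it gives (i) of Lemma \ref{lem:decay}.

Call a bird $\ell$ \emph{slow} if $\Pb(M_\ell[t]>\eps)=O(t^{-\beta})$ for every $\eps>0$. Applying Lemma \ref{lem:basic}(b) with $\tau=\lceil\eps' t\rceil$ and $\eps'$ small, we see that a slow bird satisfies
\begin{equation}\label{eq:slow}
\Pb(\|x_\ell[t]\|>\eps t)=O(t^{-\beta})\qquad\text{for every }\eps>0 .
\end{equation}

We now apply Lemma \ref{lem:decay} twice. By Markov's inequality the superiors of $i$ are slow. Since $\|x_i[t]\|\le x_0+hv_0t$, condition (ii) holds for every $\lambda>hv_0$. As $\lambda\downarrow hv_0$ and $q\to\infty$ we have $\gamma\to\kappa>\beta$. So $\E\|v_i[t]\|^q=O(t^{-\beta})$ for some $q$. Because
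\[
M_i[t]=\max\Big\{\|v_i[t]\|,\ \max_{\ell\in\LL(i)}M_\ell[t]\Big\},
\]
bird $i$ is slow too. By \eqref{eq:slow} for $i$ and $j$, condition (ii) now holds for every $\lambda>0$. Taking $q=1$ and $\lambda$ small, we obtain $\E\|v_i[t]\|=O(t^{-\beta})$. This proves the first part of \eqref{eq:claim}.

The second part combines a stopping argument in the manner of Robbins and Siegmund \cite{RS} with the idea of integrating the weight along the distance travelled, used by Ha and Liu \cite{HL}. Let $z[t]=\max_{\ell\in J}\|v_\ell[t]\|$. For $R>0$, the events $A_t=\{\sum_{u\le t}z[u]\le R\}$ decrease with $t$, and $A_t\in\FF^S_t$ for $S=\{i\}\cup J$. By \eqref{eq:step},
\[
ha_{ij}[t+1]\|v_i[t]\|\le\|v_i[t]\|-\|v_i[t+1]\|+z[t]+b[t].
\]
Sum this over the initial segment of times $t$ for which $A_t$ occurs, take expectations, and use \eqref{eq:test}:
\[
h\,\E\sum_t\mathbf 1_{A_t}\psi_{ij}[t]\,\|v_i[t]\|\le v_0+R+\sum_t\E b[t]<\infty .
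\]
By the induction hypothesis $\sum_tz[t]<\infty$ almost surely. Letting $R\to\infty$ along the integers, we get $\sum_t\psi_{ij}[t]\|v_i[t]\|<\infty$ almost surely. Finally put
\[
Y[t]=1+x_0+\sup_u\|x_j[u]\|+h\sum_{u<t}\|v_i[u]\| ,
\]
which is almost surely finite, again by induction. Since $\psi_{ij}[t]\ge p/Y[t]$,
\[
\log Y[t+1]-\log Y[t]\le\frac{h\|v_i[t]\|}{Y[t]}\le\frac hp\,\psi_{ij}[t]\,\|v_i[t]\| .
\]
So $Y$ is almost surely bounded, and \eqref{eq:claim} is proved.
\end{proof}

We turn to the lower bounds. Let $e,e'$ be orthonormal vectors. We use the initial data
\begin{equation}\label{eq:data}
x_i[0]=(i-1)X(e+e'),\qquad v_i[0]=u_ie,\qquad 0\le u_i\le v_0,\quad u_1=0,
\end{equation}
with $X$ large. Whatever the weights, all velocities remain nonnegative multiples of $e$, and any two birds remain at distance at least $X$.

A \emph{scenario} is a deterministic choice of all the weights. The velocities in a scenario do not depend on $X$. The \emph{baseline} is the scenario in which all weights equal $1$. We need two simple facts.

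First, if bird $i$ uses weights $1$, then its speed $w_i$ obeys
\[
w_i[t+1]=(1-h|\LL(i)|)\,w_i[t]+h\sum_{j\in\LL(i)}w_j[t].
\]
So if the speeds of its superiors converge, its own speed converges to the average of their limits. If their speeds are summable, so is its own. In particular all speeds are summable in the baseline.

Second, suppose that the speeds $w_j[t]$ of the superiors of $i$ converge, one to a limit above $u_i$ and one to a limit below $u_i$. Then
\[
P[t]=\sum_{j\in\LL(i)}(w_j[t]-u_i)^+\quad\text{and}\quad Q[t]=\sum_{j\in\LL(i)}(u_i-w_j[t])^+
\]
are bounded, and bounded away from $0$ from some time $T$ on. Put $a_{ij}[t+1]=0$ for $t<T$. For $t\ge T$ put
\[
a_{ij}[t+1]=\frac{Q[t]}{P[t]+Q[t]}\ \text{ if } w_j[t]>u_i,\qquad
a_{ij}[t+1]=\frac{P[t]}{P[t]+Q[t]}\ \text{ otherwise.}
\]
The contributions in \eqref{eq:model} cancel. So $v_i[t]=u_ie$ for all $t$, although the weights of $i$ are eventually bounded away from $0$. We say that $i$ \emph{holds its course}.

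The next lemma mixes finitely many scenarios into one random flock.

\begin{lemma}\label{lem:mix}
Let $\alpha=1$ and $\delta>0$. Fix the speeds $u_i$ in \eqref{eq:data} and, for each follower $i$, a family $\Sc_i$ of sets of birds. Let $\Omega$ be a finite family of scenarios. Each $\omega\in\Omega$ carries a follower $i(\omega)$, called its \emph{fugitive}, and a \emph{rank} $n(\omega)\in\{0,\dots,s\}$, and rank $s$ occurs. Assume that, for some integer $T\ge0$ and some $\eta\in(0,1]$:
\begin{enumerate}
\item[\rm(a)] in each scenario, the fugitive has positive initial speed and always uses weights $0$, its superiors have summable speeds, and $a_{ij}[t+1]\ge\eta$ for every other bird $i$, all $j\in\LL(i)$ and all $t\ge T$;
\item[\rm(b)] if $n(\omega)=0$, then $u_{i(\omega)}=v_0$;
\item[\rm(c)] if $n(\omega)\ge1$ and $S\in\Sc_{i(\omega)}$, there is $\omega'\in\Omega$ of rank $n(\omega)-1$, with a different fugitive, in which the birds of $S$ have the same trajectories as in $\omega$.
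\end{enumerate}
Then for all large $X$ there are random weights that satisfy \eqref{eq:local} for all $i$ and $S\in\Sc_i$, and for which conclusions 1) and 2) of Theorem \ref{thm:lower} hold.
\end{lemma}

\begin{proof}
By (a) there is a bound $D$ on the total distance travelled by any superior of the fugitive in any scenario. Write $X=D+hv_0(t_0+1+\kappa)$, with $t_0\ge1$ so large that $1/X\le\eta/2$. Every link satisfies $\psi_{ij}[t]\le1/X$. In a scenario with fugitive $i$, and for $j\in\LL(i)$, the component of $x_i[t]-x_j[t]$ along $e$ is at least $X-D+hu_it$. As $u_i\le v_0$, in that scenario
\begin{equation}\label{eq:psi}
\psi_{ij}[t]\le\frac{p}{hu_i\,(t+t_0+1+\kappa)}\le\frac{C_0}{t+t_0},\qquad C_0=\max_{\omega\in\Omega}\frac{p}{hu_{i(\omega)}} .
\end{equation}

\emph{The random weights.} Put $\bar\kappa=\max(\kappa,s)$, $\eps=\eta/(2C_0|\Omega|)$, and
\[
\mu_n(t)=Z^{-1}\eps^n\,(t+t_0)^{n-\bar\kappa}\,(1-1/X)^{\min(t,T)},\qquad0\le n\le s,
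\]
where $Z$ is such that $\sum_\omega\mu_{n(\omega)}(0)=1$. Each $\mu_n$ is non-increasing. So there is a random pair $(\xi,\tau)\in\Omega\times\{0,1,\dots,\infty\}$ with
\[
\Pb(\xi=\omega,\ \tau\ge t)=\mu_{n(\omega)}(t).
\]
For $t<\tau$ let the weights $a_{ij}[t+1]$ be those of the scenario $\xi$. For $t\ge\tau$ let them all be $1$.

\emph{Verification of \eqref{eq:local}.} Fix $t$, $i$, $j\in\LL(i)$, $S\in\Sc_i$ and $A\in\FF^S_t$. We must show that $\E(a_{ij}[t+1]-\psi_{ij}[t];A)\ge0$. On $\{\tau<t\}$ the integrand is nonnegative. On $A_\omega=\{\xi=\omega,\tau\ge t\}$ the history up to time $t$ is that of $\omega$, so $A_\omega$ is either contained in $A$ or disjoint from it. It thus suffices to prove
\begin{equation}\label{eq:sum}
\sum_{\omega:\,A_\omega\subset A}\Delta(\omega)\ge0,\qquad\text{where }\Delta(\omega)=\E(a_{ij}[t+1]-\psi_{ij}[t];A_\omega).
\end{equation}
Let $a^\omega$ and $\psi^\omega$ be the values of $a_{ij}[t+1]$ and $\psi_{ij}[t]$ in $\omega$, and let $n=n(\omega)$. Then
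\begin{align}
\Delta(\omega)&=\mu_n(t+1)a^\omega+\big(\mu_n(t)-\mu_n(t+1)\big)-\mu_n(t)\psi^\omega\notag\\
&\ge\mu_n(t)\Big(\max\Big\{a^\omega,\ 1-\frac{\mu_n(t+1)}{\mu_n(t)}\Big\}-\psi^\omega\Big).\label{eq:Delta}
\end{align}
If $t<T$, the maximum is at least $1/X\ge\psi^\omega$, and all terms in \eqref{eq:sum} are nonnegative. Let $t\ge T$. There are three kinds of terms.

If $i$ is not the fugitive of $\omega$, then $\Delta(\omega)\ge\eta\mu_n(t)/2$ by (a) and \eqref{eq:Delta}.

If $i$ is the fugitive and $n=0$, put $y=t+t_0+1$. By (b) and \eqref{eq:psi}, $\psi^\omega\le\kappa/(y+\kappa)$. On the other hand
\[
\frac{\mu_0(t+1)}{\mu_0(t)}=\Big(1-\frac1y\Big)^{\bar\kappa}\le \exp(-\kappa/y)\le1-\frac{\kappa}{y+\kappa}.
\]
So $\Delta(\omega)\ge0$.

If $i$ is the fugitive and $n\ge1$, take $\omega'$ from (c). It is of the first kind. As the birds of $S$ have the same trajectories in both scenarios, $A_\omega\subset A$ implies $A_{\omega'}\subset A$. By \eqref{eq:psi},
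\[
\Delta(\omega)\ge-\frac{C_0\,\mu_n(t)}{t+t_0}=-C_0\eps\,\mu_{n-1}(t)=-\frac{\eta\,\mu_{n-1}(t)}{2|\Omega|}\ge-\frac{\Delta(\omega')}{|\Omega|}.
\]
Each $\omega'$ is used by at most $|\Omega|$ scenarios. This proves \eqref{eq:sum}.

\emph{The conclusions.} Let $\omega$ have rank $s$. On $\{\xi=\omega,\tau\ge t\}$ the fugitive still has its initial speed at time $t$. So $\E\|v[t]\|_\infty\ge u_{i(\omega)}\mu_s(t)$, which gives 1) since $\bar\kappa-s=(\kappa-s)^+$. If $\kappa\le s$, then $\mu_s$ is constant from time $T$ on, and
\[
\Pb(\tau=\infty)\ge(1-1/X)^T\,\Pb(n(\xi)=s).
\]
For $n<s$ we have $\mu_n(0)/\mu_s(0)=(\eps t_0)^{n-s}$. Neither $\eps$ nor $T$ depends on $t_0$, so $\Pb(\tau=\infty)\to1$ as $t_0\to\infty$. On $\{\tau=\infty\}$ the fugitive never changes its velocity, which gives 2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct scenarios for Lemma \ref{lem:mix}. As they are finitely many, common constants $T$ and $\eta$ will exist. Until the last paragraph, $\Sc_i$ is the family of sets that appear in $(H_r)$.

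Let first $r\ge2$, and let $B_0,\dots,B_s$ be the relay. Put $\theta=k^{-k}/2$, $u_i=\theta^nv_0$ for $i\in B_n$, and $u_i=0$ outside the relay. For $i\in B_n$, let $\omega(i)$ be the scenario in which $i$ uses weights $0$ and all other birds use weights $1$. It has fugitive $i$ and rank $n$.

Next let $i\in B_n$ with $n\ge1$, let $J\subset\LL(i)$ with $1\le|J|\le r-1$, and let $\ell\in B_{n-1}$ be as in Definition \ref{def:relay}. Consider $\omega(\ell)$. By the first fact above all speeds converge, and every bird $m$ with $\ell\preceq m$ has limit speed at least $k^{-k}u_\ell=2u_i$. Since $\ell\preceq i$ and $\ell\ne i$, this applies to some superior of $i$. The birds of $J$ are not affected by $\ell$. They follow their baseline trajectories, and their speeds tend to $0$. We can therefore modify $\omega(\ell)$ by letting $i$ hold its course. Call the result $\omega(\ell,i)$. It has fugitive $\ell$ and rank $n-1$.

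Let $\Omega$ consist of all these scenarios. Condition (b) is clear. In any scenario with fugitive $i$, all birds with labels below $i$ follow the baseline, and (a) follows. In such a scenario $i$ has constant velocity $u_ie$ and the birds of $J$ follow the baseline. The same is true in $\omega(\ell,i)$. This is (c) for $S=\{i\}\cup J$, and therefore also for $S=\{i\}$.

Let now $r=1$. A $1$-relay of height $s$ contains $s+1$ followers that are totally ordered by $\preceq$, and the conclusions become stronger as $s$ increases. So we may assume that the relay is the longest sequence $i_0,\dots,i_s$ of Example \ref{ex:one}. Put $u_{i_0}=v_0$, and $u_i=0$ outside the sequence. If $i_n$ has a superior $j\ne i_{n-1}$, then $i_{n-1}\not\preceq j$ by maximality. We put $u_{i_n}=\theta u_{i_{n-1}}$ and define $\omega(i_{n-1},i_n)$ as above, with $J=\{j\}$. If $\LL(i_n)=\{i_{n-1}\}$, we put $u_{i_n}=u_{i_{n-1}}$, and then $i_n$ already has constant velocity in $\omega(i_{n-1})$. In both cases (c) holds for $S=\{i_n\}$, and (a) and (b) hold as before.

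Finally, consider the complete $r$-ary tree with $r\ge2$, and let $\Sc_i$ consist of all sets $S\ni i$ with $|S|\le r$. Put $u_i=2^{-n}v_0$ on $B_n$. For $i\in B_n$ define a scenario $\tilde\omega(i)$, with fugitive $i$ and rank $n$, as follows. Bird $i$ uses weights $0$, the other birds of the path $\{m:i\preceq m\}$ hold their course, and all remaining birds use weights $1$. The birds off the path follow the baseline. Each bird of the path other than $i$ has one superior with twice its speed and another whose speed tends to $0$, so holding is possible. Conditions (a) and (b) are clear. If $n\ge1$, a set $S\in\Sc_i$ misses some superior $\ell$ of $i$. The trajectories in $\tilde\omega(\ell)$ and $\tilde\omega(i)$ differ only for bird $\ell$, which gives (c).
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:exact}, \ref{cor:worst} and \ref{cor:DM}]
Theorem \ref{thm:upper} gives almost sure flocking if $\kappa>s_r$, and \eqref{eq:mean} if $\kappa>s_r+1$. With a relay of height $s_r$, Theorem \ref{thm:lower} shows that flocking can fail if $\kappa\le s_r$, and that \eqref{eq:mean} can fail if $\kappa\le s_r+1$. This is Corollary \ref{cor:exact}. Corollary \ref{cor:worst} follows in the same way from Lemma \ref{lem:basic}(d) and the extremal hierarchy of Example \ref{ex:layers}.

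Condition \eqref{eq:DM} implies $(H_{k-1})$, and $s_{k-1}=0$ by Lemma \ref{lem:basic}(d). This gives the positive statements of Corollary \ref{cor:DM}. For the converse, apply Lemma \ref{lem:mix} with $s=0$, $u_2=v_0$ and the single scenario $\omega(2)$. Condition (c) is void, so $S$ may be the whole flock. We obtain weights satisfying \eqref{eq:DM} with $\E\|v[t]\|_\infty\ge c(1+t)^{-\kappa}$, and this is not summable if $\kappa\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positions}]
In some outcomes the follower will fly fast and then stop. These outcomes supply the required mean weight at positions that are crossed later, in the outcomes where it flies more slowly.

We work on a line. Let $X$ be large, and define $c_0=2$ and
\[
c_n-c_{n+1}=\frac{4}{(n+1)(X+n)^{\alpha}},\qquad n\ge0 .
\]
By dominated convergence, $c_\infty=\lim c_n$ tends to $2$ as $X\to\infty$. Take $X>4$ so large that $c_\infty>1$ and $(X-3)^{-\alpha}\le1/2$. Let $U$ and $W$ be independent and uniform on $[1,2]$ and $[0,1]$ respectively.

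Start with $x_2[0]=X-4$, $v_2[0]=4$ and $a_{21}[1]=1-U/4\ge1/2$. The required inequality holds at $t=0$, and $x_2[1]=X$, $v_2[1]=U$. For $m\ge0$ write $y_m=x_2[m+1]-X$, and call $a_{21}[m+2]$ the weight at stage $m$. We need its conditional mean given $y_m$ to be at least $\phi(y_m)$, where $\phi(y)=p(1+X+y)^{-\alpha}\le1/2$.

If $U\le c_\infty$, the weight is $0$ at all stages. If $c_{n+1}<U\le c_n$, it is $0$ before stage $n$, it is $1-W$ at stage $n$, and it is $1$ afterwards. In this case $y_m=U(n+1+W)$ for all $m\ge n+2$. There is one exception to these rules. At each of the stages $0$ and $1$ we toss an independent coin, and with probability $X^{-\alpha}$ we use weight $1$ from that stage on. As $\phi\le X^{-\alpha}$, this gives the inequality at these two stages.

Let $m\ge2$. Outcomes with weight $1$ contribute nonnegatively to the inequality, so we may condition on the event that the exception did not occur. The weight at stage $m$ can be less than $1$ only if $U\le c_m$. On this event $y_m=Um$, with density $1/m$ on $[m,c_mm]$.

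Fix $y$ in this interval. Since $c_0\le y\le c_{m-1}m$, the first $n\ge0$ with $y\le c_{n+1}(n+2)$ satisfies $n\le m-2$ and $c_n(n+1)\le y$. Given any $U\in(c_{n+1},c_n]$, the variable $y_m$ is uniform on $[U(n+1),U(n+2)]$, an interval of length at most $2$ that contains $y$. So the outcomes with weight $1$ have density $g(y)\ge(c_n-c_{n+1})/2$ at $y$. As $y\ge m\ge n+1$,
\[
g(y)\,(1-\phi(y))\ge\frac{1}{(n+1)(X+n)^{\alpha}}\ge\frac{\phi(y)}{m}.
\]
The surplus of the outcomes with weight $1$ thus covers the deficit of the others, which is the required inequality at stage $m$.

Finally, $v_2[t]=U\ge1$ for all $t\ge1$ with probability at least $(1-X^{-\alpha})^2(c_\infty-1)$. This tends to $1$ as $X\to\infty$.
\end{proof}

\section{Conclusions}

A lower bound on a conditional mean has two ingredients, the bound and the information on which one conditions. We have kept the bound of Dalmao and Mordecki \cite{DM} and varied the information. Below the critical exponent, the history of a single bird is enough for flocking. At the critical exponent, the history of the whole flock makes any restriction on the velocities unnecessary. The histories of $r$ birds at a time lead instead to the restriction $\lfloor(k-2)/r\rfloor hv_0<p$, which for $h\le1/r$ cannot be improved in the worst hierarchy. Under such conditioning, the loss of powers of $t$ along the hierarchy is a property of the model and cannot be removed by a better proof. Conditioning on the present positions alone is insufficient for every positive exponent, already for two birds with $h=1$.

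Our examples are worst cases, and their weights are strongly dependent across links and times. Independent failures as in \cite{DM2} satisfy \eqref{eq:DM}, and fall under Corollary \ref{cor:DM}. We have not found the threshold for every hierarchy when $r\ge2$. If there is no relay of height $s_r$, as happens when $k\ge r+2$ and every bird follows all its predecessors, the condition $s_rhv_0<p$ is proved here only to be sufficient.

\end{document}
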